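# Faster Rates at Almost Every Parameter for Discriminative Kernels from Probabilistic Models

Claude

*Autonomous unpublished manuscript*

Tsuda, Kawanabe, Rätsch, Sonnenburg, and Müller (2002) derived the TOP kernel from a model with $p$ parameters fitted to $n$ examples. They showed that the best linear classifier on its $p+1$ features has excess error $O_p(n^{-1})$. We improve this at Lebesgue-almost every true parameter, without assuming a margin condition. The rate is $O_p(n^{-3/2})$ when the log-odds have three integrably bounded derivatives. It is $O_p(n^{-2})$ under additional moment bounds and a transversality condition, which is automatic when the class prior is a parameter. For sufficiently smooth transversal models with $p\ge4$, we construct the osculating kernel, which reaches $O_p(n^{-(k+1)})$ with $\binom{p+k-1}{k}+3$ features, where Taylor expansion uses $\binom{p+k}{k}$. In the worst case over these models, no feature extractor can save more than three further features.

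## 1 Introduction

A probabilistic model turns inputs of any kind, such as sequences, into feature vectors for a linear classifier. The Fisher kernel does this with the gradient of the marginal log-likelihood (Jaakkola & Haussler, 1999). The TOP kernel uses the posterior log-odds and their gradient (Tsuda et al., 2002). Its main guarantee is that, given a $\sqrt n$-consistent parameter estimate, the best linear classifier in feature space is within $O_p(n^{-1})$ of the Bayes error.

Two routes to faster rates are known. One adds higher derivatives, a possibility noted by Tsuda et al. (2002) and in the work on score spaces and augmented models (Smith & Gales, 2002; Gales & Layton, 2006). The other assumes a margin condition (Mammen & Tsybakov, 1999; Audibert & Tsybakov, 2007). With bounded derivatives and margin exponent one, the two together give the rate $n^{-(k+1)}$ from $\binom{p+k}{k}$ features.

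This leaves open whether the margin assumption is needed, and whether other features would do better. Learning curves for the Fisher kernel (Tsuda, Akaho, Kawanabe, & Müller, 2004) concern one particular extractor. The theory of dimension complexity (Ben-David, Eiron, & Simon, 2002; Kamath, Montasser, & Srebro, 2020) covers arbitrary feature maps, but the maps are not fitted to labeled data.

In this article, we address both questions. For the TOP kernel itself, we obtain the following picture, where "smooth" and "transversal" are the conditions of section 2.

| Setting | Rate of TOP | Limit |
|---|---|---|
| Every parameter (Tsuda et al., 2002) | $n^{-1}$ | The exponent cannot be raised for TOP |
| Almost every parameter, smooth model | $n^{-3/2}$ | Worst-case optimal among all extractors with $p+1$ features, up to $\log^2 n$ |
| Almost every parameter, transversal model | $n^{-2}$ | Worst-case optimal among all extractors with $p+1$ features, if $p\ge3$ |

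We then define the osculating kernel, which approximates the zero set of the log-odds instead of their values. For transversal models, it removes one parameter from the feature count. For fixed $p\ge2$ and large $N$, the exponent guaranteed by $N$ features therefore grows like $N^{1/(p-1)}$ instead of $N^{1/p}$. Finally, we prove lower bounds for all data-dependent extractors. As in the original theorem, the rates refer to the best linear classifier. Estimated weights are discussed at the end of section 3.

## 2 Performance Measures

Let $x\in\mathcal X$ and $y\in\{-1,+1\}$ have a positive density $p(x,y\mid\theta)$, where $\theta$ lies in an open ball $\Theta\subset\mathbb R^p$. The true parameter is $\theta^*$, its estimate is $\hat\theta\in\Theta$, and $\Delta\theta=\hat\theta-\theta^*$. With $F(t)=1/(1+e^{-t})$, the posterior log-odds are
$$v(x,\theta)=F^{-1}(P(y=+1\mid x,\theta)).$$

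A linear classifier on $f:\mathcal X\to\mathbb R^N$ predicts $+1$ if $w^\top f(x)+b>0$ and $-1$ otherwise. Let $R_\theta(f)$ be the infimum of its error over $w,b$, and let $L^*_\theta$ be the Bayes error. We use the two measures of Tsuda et al. (2002):
$$\mathcal E_\theta(f)=R_\theta(f)-L^*_\theta,\qquad D_\theta(f)=\inf_{w,b}E_x\big|F(w^\top f(x)+b)-F(v(x,\theta))\big|.$$
A rule that differs from the Bayes rule exactly on a set $A$ has excess error (Devroye, Györfi, & Lugosi, 1996)
$$\int_A\tanh(|v|/2)\,p(x\mid\theta)\,dx\le\int_A|v|\,p(x\mid\theta)\,dx.\tag{2.1}$$

Fix an integer $k\ge0$.

- The model is **$k$-smooth** if $v(x,\cdot)\in C^{k+2}$ and there are functions $B(x)\ge1$ and $\bar p(x)$ with $\int B\bar p\,dx<\infty$ such that, on $\Theta$, $p(x\mid\theta)\le\bar p(x)$ and $|\partial_\theta^av(x,\theta)|\le B(x)$ for all $|a|\le k+2$.
- It is **$k$-transversal** if, in addition, $\int B^q\bar p\,dx<\infty$ for every $q$, and
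$$|v(x,\theta)|+\|\nabla_\theta v(x,\theta)\|\ge1/B(x).\tag{2.2}$$

If the prior log-odds $\beta$ are one of the parameters, then $\partial_\beta v=1$ and inequality 2.2 holds. For example, gaussian mixture classes with a free class prior are $k$-transversal on small balls of interior parameters, with $B$ a polynomial in $\|x\|$.

Throughout, we write
$$M_k=\binom{p+k-1}{k}.$$
The positive constants $c,C,q$ may change from line to line. They may depend on the model, $k$, $N$, and the parameter under study, but never on $x$, $n$, $\hat\theta$, or $f$.

## 3 The TOP Kernel

The Taylor extractor of order $k$ is $f^{(k)}_{\hat\theta}(x)=(\partial_\theta^av(x,\hat\theta))_{|a|\le k}$. The TOP kernel is the case $k=1$. Write
$$T_x(h)=\sum_{|a|\le k}\partial_\theta^av(x,\hat\theta)\,h^a/a!.\tag{3.1}$$
The score $T_x(\theta^*-\hat\theta)$ is linear in these features.

**Theorem 1.** *For Lebesgue-almost every $\theta^*$, there is a constant $C$ such that, for all $\hat\theta\in\Theta$,*
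$$\mathcal E_{\theta^*}(f^{(k)}_{\hat\theta})\le\begin{cases}C\|\Delta\theta\|^{k+2}&\text{if the model is $k$-smooth},\\ C\|\Delta\theta\|^{2k+2}&\text{if the model is $k$-transversal}.\end{cases}$$
*For $k=1$ and $\|\Delta\theta\|=O_p(n^{-1/2})$, these bounds are $O_p(n^{-3/2})$ and $O_p(n^{-2})$.*

Two lemmas, proved in the appendix, replace the margin assumption. They extend the classical fact that a distribution function is differentiable at almost every threshold. We write $\partial_e$ for the derivative in $\theta$ along a unit vector $e$.

**Lemma 1.** *Let the model be $k$-smooth, let $1\le j\le k+1$, and let $W(x)\ge0$ satisfy $\int WB\bar p\,dx<\infty$. For each $e$ and almost every $\theta$, there is a $C$ such that*
$$\int W\,|\partial_e^jv|\,\mathbf 1\{|v|\le t^j|\partial_e^jv|\}\,\bar p\,dx\le Ct\qquad\text{for all }t>0.$$

**Lemma 2.** *Let the model be $k$-transversal. For almost every $\theta$ and all $q\ge0$, $r>2$, there is a $C$ such that*
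$$\int|v|\,B^q\min\{\pi,(t/|v|)^r\}\,\bar p\,dx\le Ct^2\pi^{1-2/r}\qquad\text{for all }t>0,\ 0<\pi\le1.$$

**Proof of Theorem 1.** Put $\epsilon=\|\Delta\theta\|$, $v=v(x,\theta^*)$, and $S=T_x(\theta^*-\hat\theta)$. The rule based on $S$ can differ from the Bayes rule only where $|v|\le|S-v|$.

Choose finitely many unit vectors $e$ such that $\max_e|P(e)|$ is a norm on homogeneous polynomials $P$ of degree $k+1$. Put $A(x)=\max_e|\partial_e^{k+1}v(x,\theta^*)|$. By Taylor's theorem,
$$|S-v|\le C\epsilon^{k+1}(A+\epsilon B).$$
Points with $A\le\epsilon B$ contribute at most $C\epsilon^{k+2}$ to equation 2.1. At any other point of disagreement, $|v|\le2C\epsilon^{k+1}|\partial_e^{k+1}v|$ for some $e$. By Lemma 1 with $W=1$, $j=k+1$, and $t$ a constant multiple of $\epsilon$, these points contribute at most $C\epsilon^{k+1}\cdot\epsilon$.

In the transversal case, use $|S-v|\le Bt$ with $t=C\epsilon^{k+1}$. Since
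$$\mathbf 1\{|v|\le Bt\}\le B^3\min\{1,(t/|v|)^3\},$$
Lemma 2 bounds the excess error by $Ct^2$. ∎

The last argument also covers estimated weights. If $\tilde\theta\in\Theta$ is a second estimate, it applies to the score $T_x(\tilde\theta-\hat\theta)$ with $t=C(\epsilon^{k+1}+\|\tilde\theta-\theta^*\|)$. For a $\sqrt n$-consistent $\hat\theta$ and a $\sqrt{n'}$-consistent $\tilde\theta$, the excess error is $O_p(n^{-(k+1)}+1/n')$. Features fixed after $n$ examples thus support the rate $1/n'$ up to $n'=n^{k+1}$.

## 4 The Osculating Kernel

**4.1 Definition.** Multiplying the log-odds by a positive function of $x$ and $\theta$ changes no decision. We use such a multiplier to move $T_x$ into a small space of polynomials.

The idea comes from the Weierstrass–Malgrange preparation theorem (Golubitsky & Guillemin, 1973), in which a multiplier simplifies the dependence on one chosen coordinate. A fixed coordinate is unsuitable here, because the derivative along it may vanish for some $x$. We use a random space instead. Random polynomials in the input have been used for classification by Boutin and Coupkova (2021), whereas ours are polynomials in the parameter.

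Let $k\ge2$. Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in $p$ variables, with the Euclidean norm on coefficients. Let $\Pi_j$ denote truncation to degree $j$. Note that $\dim\mathcal P_j-\dim\mathcal P_{j-1}=M_j$.

Draw $\phi_1,\dots,\phi_N\in\mathcal P_k$ with independent standard normal coefficients, independently of the data. For $j\in\{k-1,k\}$, let $g^{(j)}(x)$ be the shortest $g\in\mathbb R^N$ such that
$$\Pi_j\Big(\sum_{i=1}^Ng_i\phi_i\Big)=\Pi_j(uT_x)\quad\text{for some }u\in\mathcal P_{j-1}\text{ with }u(0)=1.\tag{4.1}$$
This is a linear system in $(g,u)$. We set $g^{(j)}(x)=0$ if it has no solution. Define
$$f^{\rm osc}(x)=\begin{cases}g^{(k)}(x)&\text{if }\|g^{(k)}(x)\|\le n^{7/15},\\ g^{(k-1)}(x)&\text{otherwise.}\end{cases}\tag{4.2}$$
The *osculating kernel* is $K(x,x')=f^{\rm osc}(x)^\top f^{\rm osc}(x')$.

**4.2 A Theoretical Analysis.**

**Theorem 2.** *Let the model be $k$-transversal with $k\ge2$, and let*
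$$N=\max\{M_k+3,\ M_{k-1}+2k+3\}.$$
*For almost every $\theta^*$, if $\|\Delta\theta\|=O_p(n^{-1/2})$, then*
$$\mathcal E_{\theta^*}(f^{\rm osc})=O_p(n^{-(k+1)}),$$
*where the probability is over the data and the $\phi_i$. For $p\ge4$, we have $N=M_k+3$.*

The last statement holds because $M_k-M_{k-1}=\binom{p+k-2}{k}\ge\binom{k+2}{2}\ge2k$ when $p\ge4$. For the rate, we first bound the multiplier and the features.

**Lemma 3.** *Under the assumptions of Theorem 2, fix $x$, $\hat\theta$, and $j\in\{k-1,k\}$. Then*
$$\|u\|\le CB^q\|\Pi_j(uT_x)\|\qquad(u\in\mathcal P_{j-1}).\tag{4.3}$$
*Moreover, equation 4.1 is solvable almost surely, and*
$$\Pr(\|g^{(j)}(x)\|\ge s)\le(CB/s)^r\qquad(s>0,\ 0<r\le N-M_j).\tag{4.4}$$

**Proof.** Let $\tau$ and $\ell$ be the constant and linear parts of $T_x$, and let $u_i$ be the homogeneous parts of $u$. The degree-$i$ part of $uT_x$ is $\tau u_i$ plus terms in $u_0,\dots,u_{i-1}$ with coefficients $O(B)$. If $\tau\ne0$, solving successively gives
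$$\|u\|\le C(B/|\tau|)^j\|\Pi_j(uT_x)\|.$$
Similarly, the degree-$(i+1)$ part of $u(T_x-\tau)$ is $\ell u_i$ plus terms in $u_0,\dots,u_{i-1}$. By compactness, $\|\ell u_i\|\ge c\|\ell\|\|u_i\|$. Hence, if $\ell\ne0$, there is a constant $C_1\ge1$ with
$$\|u\|\le C_1(B/\|\ell\|)^j\big(\|\Pi_j(uT_x)\|+|\tau|\|u\|\big).$$
If $|\tau|\ge(2B^2)^{-j}/(2C_1)$, the first bound gives inequality 4.3. Otherwise inequality 2.2 gives $\|\ell\|\ge1/(2B)$. The last term of the second bound is then at most $\|u\|/2$, and inequality 4.3 follows again.

In particular, $u\mapsto\Pi_j(uT_x)$ is injective on $\mathcal P_{j-1}$. The subspace
$$U=\{\Pi_j(uT_x):u\in\mathcal P_{j-1},\ u(0)=0\}$$
therefore has codimension $M_j+1$ in $\mathcal P_j$ and does not contain $\Pi_jT_x$. Equation 4.1 says that $\Pi_j\sum_ig_i\phi_i$ and $\Pi_jT_x$ have the same projection on $U^\perp$.

Take an orthonormal basis of $U^\perp$ whose first vector points along the projection of $\Pi_jT_x$. The equation becomes
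$$\Gamma g=(a,0,\dots,0)^\top,\qquad0<a\le CB,$$
where $\Gamma$ is an $(M_j+1)\times N$ standard gaussian matrix. The shortest solution has norm $a/\chi$, where $\chi$ is the distance from the first row to the span of the others. The variable $\chi^2$ is chi-square with $N-M_j$ degrees of freedom. Thus $\Pr(\chi\le t)\le\min\{1,(Ct)^{N-M_j}\}$, which gives inequality 4.4. ∎

**Proof of Theorem 2.** Take $\theta^*$ as in Lemma 2. Put $h=\theta^*-\hat\theta$, $\epsilon=\|h\|$, and $v=v(x,\theta^*)$. We use the weights
$$w_i=\phi_i(h),\qquad b=0.$$
For a large constant $K_0$, the event
$$\epsilon\le K_0n^{-1/2},\qquad\sum_i\|\phi_i\|^2\le K_0^2\tag{4.5}$$
has probability as close to one as we wish. Constants may now depend on $K_0$, and we take $n\ge K_0^2$.

Suppose that event 4.5 holds and that equation 4.2 selects level $j$ at $x$. Put $\phi=\sum_ig_i^{(j)}\phi_i$, so that $w^\top f^{\rm osc}(x)=\phi(h)$, and let $u$ be the multiplier in equation 4.1. Then $\|\phi\|\le K_0\|g^{(j)}\|$, and inequality 4.3 gives $\|u\|\le CB^q\|g^{(j)}\|$.

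The polynomial $\phi-uT_x$ has no terms of degree at most $j$, and $|T_x(h)-v|\le CB\epsilon^{k+1}$. Therefore, with $Z=CB^q\|g^{(j)}\|$ for suitable $C$ and $q$,
$$|u(h)-1|\le Z\epsilon,\qquad|\phi(h)-u(h)v|\le Z\epsilon^{j+1}.$$
Our rule can thus differ from the Bayes rule at $x$ only if $Z\epsilon>1/2$ or $|v|\le2Z\epsilon^{j+1}$. For fixed $x$ and $\hat\theta$, we bound the probabilities of the four resulting cases.

1. *$j=k$ and $Z\epsilon>1/2$.* Since $\|g^{(k)}\|\le n^{7/15}$, this forces $CB^qn^{-1/30}\ge1$. Raising to the power $30(k+1)$ bounds the probability by $CB^qn^{-(k+1)}$, with new $C$ and $q$.
2. *$j=k-1$ and $Z\epsilon>1/2$.* Inequality 4.4 with $r=2k+2$ gives the same bound.
3. *$j=k$ and $|v|\le2Z\epsilon^{k+1}$.* We apply inequality 4.4 with $r=3$.
4. *$j=k-1$ and $|v|\le2Z\epsilon^k$.* We apply inequality 4.4 with $r=7\le2k+3$. This case also requires $\|g^{(k)}\|>n^{7/15}$, which has probability at most $CB^3n^{-7/5}$.

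The probability that event 4.5 holds and the rules differ at $x$ is therefore at most
$$CB^q\left[n^{-(k+1)}+\min\Big\{1,\Big(\frac{n^{-(k+1)/2}}{|v|}\Big)^3\Big\}+\min\Big\{n^{-7/5},\Big(\frac{n^{-k/2}}{|v|}\Big)^7\Big\}\right].$$
Multiply by $|v|\bar p$ and integrate over $x$. The first term gives $O(n^{-(k+1)})$ because $|v|\le B$. By Lemma 2, the second gives $O(n^{-(k+1)})$, and the third gives
$$O\big(n^{-k}(n^{-7/5})^{5/7}\big)=O(n^{-(k+1)}).$$
Equation 2.1, Fubini's theorem, and Markov's inequality complete the proof. ∎

## 5 Lower Bounds for All Feature Extractors

**5.1 Definition and Tools.** An extractor $f_n$ may now be any measurable $\mathbb R^N$-valued function of $x$, the $n$ independent training examples, and an independent random seed. We assume the regularity condition
$$\chi^2\big(p(\cdot,\cdot\mid\theta)\,\|\,p(\cdot,\cdot\mid\theta_0)\big)\le C(\theta_0)\|\theta-\theta_0\|^2\quad\text{for $\theta$ near each }\theta_0.\tag{5.1}$$

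Let $\Lambda$ be $\mathcal E$ or $D$. We call $\rho_n$ a **barrier** for $\Lambda$ with $N$ features if every sequence $f_n$ satisfies
$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}\int_\Theta\Pr{}_\theta\big(\Lambda_\theta(f_n)<c\rho_n\big)\,d\theta=0.\tag{5.2}$$
The event here is the projection along $(w,b)$ of a measurable set, so it is universally measurable. By Fatou's lemma, a barrier implies that $\Lambda_\theta(f_n)=o_p(\rho_n)$ can hold only on a null set of parameters. Averaging over parameters to exclude superefficiency goes back to Le Cam (1953).

**Lemma 4.** *Put $Q=\theta_0+\epsilon[0,1]^p$. Suppose that for almost every $\theta_0$ and every $\gamma\in(0,1)$ there is a $c_0>0$ such that, for all small $\epsilon$ and all $f:\mathcal X\to\mathbb R^N$, the set*
$$G=\{\theta\in Q:\Lambda_\theta(f)<c_0\rho(\epsilon)\}$$
*has volume $|G|<\gamma\epsilon^p$. Then $\rho(n^{-1/2})$ is a barrier.*

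**Proof.** Take $\epsilon=n^{-1/2}$ and $f=f_n$. For $\theta\in Q$, the likelihood ratio of the training set against $\theta_0$ has second moment at most $(1+C/n)^n\le e^C$. By the Cauchy–Schwarz inequality, the average over $Q$ of $\Pr_\theta(\theta\in G)$ is at most
$$\big(e^C\,E_{\theta_0}|G|/\epsilon^p\big)^{1/2}\le(e^C\gamma)^{1/2}.$$
The double limit of this local average is therefore zero for almost every $\theta_0$. Its integral over $\theta_0\in\Theta$ differs from the integral in equation 5.2 by a boundary term $O(\epsilon)$. The reverse Fatou lemma and dominated convergence finish the proof. ∎

The next two facts are standard. The first underlies least interpolation and the flat limit of kernel matrices (de Boor & Ron, 1990; Barthelmé & Usevich, 2021). The second is the usual bound on shattering by linear thresholds (Dudley, 1978). We write $s_{\min}$ for the least singular value.

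**Lemma 5.** *Let $u_1,\dots,u_m$ be $C^{l+1}$ functions whose Taylor polynomials of order $l$ at $z_0$ are linearly independent. For almost every $(z_1,\dots,z_m)$,*
$$\liminf_{\epsilon\downarrow0}\ \epsilon^{-l}s_{\min}\big((u_i(z_0+\epsilon z_j))_{i,j}\big)>0.$$

**Proof.** After gaussian elimination, the lowest homogeneous parts $P_i$ of the $u_i$ are linearly independent and have degrees $d_i\le l$. Divide row $i$ by $\epsilon^{d_i}$. The matrix converges to $(P_i(z_j))$, whose determinant is a nonzero polynomial. ∎

**Lemma 6.** *For any $N+1$ linear classifiers on $\mathbb R^N$, some pattern of predictions occurs at no point.*

**Proof.** Take $a\ne0$ with $\sum_ja_jw_j=0$. After changing its sign if necessary, either $\sum_ja_jb_j<0$, or this sum is zero and some $a_j>0$. Suppose that at some $f$, classifier $j$ predicts $+1$ exactly when $a_j>0$. Then $\sum_ja_jb_j=\sum_ja_j(w_j^\top f+b_j)$ is nonnegative, and it is positive if some $a_j>0$. This is a contradiction. ∎

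**5.2 The Posterior Measure.** Let $H_k(\theta)$ be the dimension of the smallest affine subspace that contains $f^{(k)}_\theta(x)$ for almost all $x$.

**Theorem 3.** *Let the model be $k$-smooth and satisfy condition 5.1. If $H_k\le N$ on $\Theta$, then $N$ Taylor features give $D_{\theta^*}=O(\|\Delta\theta\|^{k+1})$. If $H_{k+1}>N$ almost everywhere, then $n^{-(k+1)/2}$ is a barrier for $D$ with $N$ features.*

**Proof.** The first part is the argument of Tsuda et al. (2002). Keep $N$ coordinates that determine the others affinely, and use Taylor's theorem and the Lipschitz continuity of $F$.

For the second part, put $l=k+1$ and $m=N+1$, and fix $\theta_0$ with $H_l(\theta_0)\ge m$. Draw $x_0,\dots,x_m$ independently from $p(x\mid\theta_0)$. For some $B_0$, there is an event $A$ of probability $\pi>0$ on which all $B(x_i)\le B_0$ and the functions $v(x_i,\cdot)-v(x_0,\cdot)$ satisfy the hypothesis of Lemma 5. For $\theta_1,\dots,\theta_m\in Q$, put
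$$V=\big(v(x_i,\theta_j)-v(x_0,\theta_j)\big)_{i,j=1}^m.$$

Let the $\theta_j$ be independent and uniform on $Q$. By Lemma 5 and dominated convergence, there is a $\kappa>0$ such that $A\cap\{s_{\min}(V)<\kappa\epsilon^l\}$ has probability below $\pi\gamma^m/2$ for small $\epsilon$. Suppose that $|G|\ge\gamma\epsilon^p$. Then for some tuple in $G^m$, the event $A\cap\{s_{\min}(V)\ge\kappa\epsilon^l\}$ has probability at least $\pi/2$.

For any weights $(w_j,b_j)$, the matrix with entries $w_j^\top(f(x_i)-f(x_0))$ has rank at most $N<m$. On the above event, some pair $(i,j)$ must therefore satisfy
$$|w_j^\top f(x_i)+b_j-v(x_i,\theta_j)|\ge\kappa\epsilon^l/(2m).$$
Since $|v|\le B_0$, the corresponding posterior error is at least $c\epsilon^l$.

By a union bound, for some $j$ this error occurs with probability at least $\pi/(2m(m+1))$ under $\theta_0$. By condition 5.1, its probability under $\theta_j$ is at least half as large when $\epsilon$ is small. Hence $\max_jD_{\theta_j}(f)\ge c\epsilon^l$, which contradicts $\theta_j\in G$ for small $c_0$. Lemma 4 applies with $\rho(\epsilon)=\epsilon^l$. ∎

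This shows that minimizing $D$ can be too demanding a design goal for classification. Let $p\ge4$, $k\ge2$, and $v=\theta_1+\tau\sum_{|a|\le k}x_a\theta^a$, with $x$ uniform on a cube and $\tau>0$ small. This model is $k$-transversal, and $H_k=\binom{p+k}{k}>M_k+3$. With $M_k+3$ features, $n^{-k/2}$ is therefore a barrier for $D$. Yet Theorem 2 gives an excess error of smaller order than the square of this barrier.

**5.3 Curved Exponential Families: A Special Case.** Let $\mathcal X\subset\mathbb R^d$ be open, let $p\ge2$ and $\theta=(\beta,\xi)$, and consider the Lebesgue densities
$$p(x,y\mid\theta)=F(y\beta)\,\nu(x)\exp\{\eta_y(\xi)^\top x-\Psi(\eta_y(\xi))\}.\tag{5.3}$$
Here $\nu$ is positive and continuous, and $\Psi$ is the log normalizer. The maps $\eta_{\pm1}$ are analytic near the closure of the parameter region, with values in the interior of the natural parameter domain. With $\mu=\eta_{+1}-\eta_{-1}$, the log-odds have the form
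$$v(x,\theta)=\beta+\psi(\xi)+\mu(\xi)^\top x.$$
We assume that, for every $\theta$, $\mu(\xi)\ne0$ and the Bayes boundary meets $\mathcal X$.

This model is $k$-transversal for every $k$, with $B=C(1+\|x\|)$. Condition 5.1 holds because the divergence is smooth near $\theta_0$ and has its minimum there. The number $H_k(\theta)$ is the rank of $(\partial^a\mu(\xi))_{|a|\le k}$. By analyticity, it equals its maximum $h_k$ almost everywhere.

**Theorem 4.** *Consider model 5.3. If $N\ge h_k$, then $N$ Taylor features and a $\sqrt n$-consistent estimate give $\mathcal E_{\theta^*}=O_p(n^{-(k+1)})$ at almost every $\theta^*$. If $N<h_{k+1}$, then $n^{-(k+1)}$ is a barrier for $\mathcal E$ with $N$ features.*

**Proof.** The first part follows from Theorem 1. For the second, put $l=k+1$ and $m=N+1$. We verify the hypothesis of Lemma 4 with $\rho(\epsilon)=\epsilon^{2l}$, at any $\theta_0$ with $H_l(\theta_0)\ge m$.

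Suppose that $|G|\ge\gamma\epsilon^p$. Assign to each $\theta\in G$ a linear classifier with excess error below $c_0\epsilon^{2l}$. The excess error of a fixed classifier is continuous in $\theta$, so countably many classifiers suffice and the assignment can be made measurable.

Let $O$ be a ball of radius $r$ centered on the Bayes boundary of $\theta_0$, such that the concentric closed ball $O'$ of radius $2r$ lies in $\mathcal X$. Put
$$\delta=\zeta\epsilon^l,\qquad a=\delta\epsilon^{p-1},$$
where $\zeta\in(0,1]$ is chosen below.

*Step 1: many boundaries pass near a common input.* For small $\epsilon$ and each $\theta\in Q$, the slab $\{x\in O:|v(x,\theta)|\le\delta\}$ has volume at least $c\delta$. All these slabs lie in one set of volume at most $C\epsilon$. By Hölder's inequality, the set
$$\Omega=\{(x,\theta_1,\dots,\theta_m)\in O\times G^m:|v(x,\theta_j)|\le\delta\text{ for all }j\}$$
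satisfies
$$|\Omega|\ge\frac{(c\delta\gamma\epsilon^p)^m}{(C\epsilon)^{m-1}}=c_1\epsilon a^m,$$
where $c_1$ does not depend on $\zeta$.

*Step 2: discard ill-conditioned tuples.* Choose $m$ coordinates of $\mu$ with linearly independent Taylor polynomials of order $l$ at $\xi_0$. Call $(\xi_1,\dots,\xi_m)$ bad if the $m\times m$ matrix of their values has $s_{\min}<\kappa\epsilon^l$. By Lemma 5, the fraction $\omega$ of bad tuples in the $\xi$-projection of $Q^m$ is arbitrarily small, once $\kappa$ and then $\epsilon$ are small enough.

For fixed $x$ and $\xi_j$, the constraint $|v|\le\delta$ confines $\beta_j$ to an interval of length $2\delta$. Bad tuples thus occupy volume at most $C\epsilon(2a)^m\omega$ in $\Omega$. We can fix $\kappa$, independently of $\zeta$, so that the remainder $\Omega_1$ has volume at least $c_1\epsilon a^m/2$.

*Step 3: move the input to a missing pattern.* For a tuple that is not bad, Lemma 6 gives a pattern $(y_1,\dots,y_m)$ that its classifiers never predict. There is a vector $x^\circ$ with
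$$\mu(\xi_j)^\top x^\circ=2\delta y_j\quad\text{for all }j,\qquad\|x^\circ\|\le2\sqrt m\,\zeta/\kappa.$$
Choose $\zeta$ so that the last bound is at most $r$. If $(x,\theta_1,\dots,\theta_m)\in\Omega_1$, then $x+x^\circ\in O'$ and
$$y_j\,v(x+x^\circ,\theta_j)\in[\delta,3\delta]\quad\text{for all }j.$$
Hence at least one classifier differs from its Bayes rule at $x+x^\circ$.

*Step 4: count the errors.* Let $E$ be the set of $(x,\theta)\in O'\times G$ at which $|v|\ge\delta$ and the assigned classifier differs from the Bayes rule. Let $\Omega_2\subset O'\times G^m$ consist of the tuples with $|v(x,\theta_j)|\le3\delta$ for all $j$ and $(x,\theta_j)\in E$ for some $j$.

For each $(\theta_1,\dots,\theta_m)$, the section of $\Omega_2$ contains a translate of the section of $\Omega_1$. Therefore
$$c_1\epsilon a^m/2\le|\Omega_2|\le m|E|(6a)^{m-1},$$
which gives $|E|\ge c\delta\epsilon^p$. The input density is bounded below on $O'$. By equation 2.1, the excess error integrated over $G$ is at least $c\zeta^2\epsilon^{2l+p}$. It is also at most $c_0\epsilon^{2l+p}$, which is impossible for small $c_0$. ∎

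For example, take gaussian classes with identity covariance and means $\pm\mu(\xi)/2$, where $\mu$ lists the monomials of degree at most $k+1$ in the $p-1$ variables $\xi$. Sample moments give a $\sqrt n$-consistent estimate, and $h_j=M_j$ for $j\le k+1$. Theorems 1, 2, and 4 then yield the following.

**Corollary.** *Let $p\ge4$ and $k\ge1$, and consider $k$-transversal models with a $\sqrt n$-consistent estimate.*

1. *In every such model, $M_k+3$ features suffice for the rate $n^{-(k+1)}$ at almost every parameter.*
2. *In the gaussian model above, $n^{-k}$ is a barrier when $N<M_k$, and $n^{-(k+1)}$ is a barrier when $N<M_{k+1}$.*

*The optimal worst-case exponent is thus exactly $k+1$ whenever $M_k+3\le N<M_{k+1}$.*

For $p\ge3$ we have $p+1<M_2=p(p+1)/2$. The same example shows that no extractor with $p+1$ features improves on the rate $n^{-2}$ of the TOP kernel in all transversal models.

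## 6 Two Artificial Models

We now show that the qualifications in Theorem 1 are needed. In both models, $\Theta$ is the unit ball, the components of $x$ are independent with a law that does not depend on $\theta$, and $P(y\mid x,\theta)=F(yv(x,\theta))$. One component, $\sigma$, has density proportional to $1/(\sigma\log^2\sigma)$ on $(0,1/2)$.

**Proposition 1.** *For each $p$, there is a $1$-smooth model in which $n^{-3/2}/\log^2n$ is a barrier for $\mathcal E$ with $p+1$ features.*

**Proof.** Let $x=(s,e,t,\sigma)$, where $s$ is a uniform sign, $e$ is uniform on the unit sphere, and $t$ is uniform on $[-2,2]$. Put
$$v=s\{(e^\top\theta-t)^2-\sigma^2\}.$$
All derivatives are bounded, and condition 5.1 holds. If $\theta_j=\theta_0+\epsilon z_j$, $t=e^\top\theta_0+\epsilon t'$, and $\sigma=\epsilon\sigma'$, then
$$v(x,\theta_j)=\epsilon^2s\{(e^\top z_j-t')^2-\sigma'^2\}.$$

Let $z_1,\dots,z_{p+2}$ be in general position. In any division into two parts, one part has at most $p$ points. Some thin slab contains that part in its interior and avoids the other. These conditions are open in $(e,t',\sigma')$ and in the $z_j$. Hence every sign pattern occurs, with all $|v(x,\theta_j)|\ge c\epsilon^2$, on a set of inputs of probability at least $c\epsilon/\log^2\epsilon$.

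The constants are uniform on a compact set of tuples in general position. Choose such a set with volume greater than $1-\gamma^{p+2}$ in $[0,1]^{p(p+2)}$. If $|G|\ge\gamma\epsilon^p$, then $G^{p+2}$ contains a corresponding tuple. Lemma 6 and equation 2.1 give $\sum_j\mathcal E_{\theta_j}(f)\ge c\epsilon^3/\log^2\epsilon$, so Lemma 4 applies. ∎

**Proposition 2.** *There is a $1$-transversal model with $\theta=(\beta,\xi)$ such that, at $\theta^*=0$, the TOP kernel satisfies*
$$\mathcal E_0(f^{(1)}_{\hat\theta})\ge c\,\hat\xi^2/\log^2|\hat\xi|\qquad(0<|\hat\xi|<1/4).$$

**Proof.** Let $x=(\sigma,x_0,x_1,x_2)$ with standard normal $x_i$, and put
$$v=\beta+\sigma^2x_0+\sigma x_1\xi+x_2\xi^2.$$
For fixed $\sigma$, adding $(3,-6\sigma/\hat\xi,3\sigma^2/\hat\xi^2)$ to $(x_0,x_1,x_2)$ leaves all TOP features unchanged. For $\sigma\in[|\hat\xi|,2|\hat\xi|]$, this translation is bounded. It maps the box $[-2,-1]\times[0,1]^2$, where $v(x,0)\le-\sigma^2$, to a box where $v(x,0)\ge\sigma^2$.

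Any classifier on the features therefore differs from the Bayes rule at one point of each pair. The normal density is bounded below on both boxes, and the range of $\sigma$ has probability at least $c/\log^2|\hat\xi|$. Equation 2.1 gives the claim. ∎

For an estimate with a nondegenerate normal limit, this lower bound has order $n^{-1}/\log^2n$. The exponent of Tsuda et al. (2002) is thus the best one that holds for the TOP kernel at every parameter.

## 7 Conclusion

We improved the rate of the TOP kernel at almost every parameter, from $n^{-1}$ to $n^{-3/2}$ for smooth models and to $n^{-2}$ for transversal ones. For transversal models with $p\ge4$, the osculating kernel reaches each higher integer exponent with at most three features more than the worst-case minimum. For the curved exponential families of section 5.3, the best exponent is determined model by model.

Several questions remain. The worst-case exponent is not settled at $N=M_k$, $M_k+1$, and $M_k+2$, and our constants are not uniform in $\theta^*$. The osculating features save a factor of about $(p+k)/p$, which is modest when $k$ is much smaller than $p$, and computing them still requires the derivatives up to order $k$. We have not tested them experimentally.

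## Appendix: Small Values of the Log-Odds

**Proof of Lemma 1.** We use the covering argument of the Hardy–Littlewood maximal inequality. Denote the integral by $\Phi(\theta,t)$. It is bounded and nondecreasing in $t$, so it suffices to show that the measurable set
$$E=\{\theta:\limsup_{t\downarrow0}\Phi(\theta,t)/t=\infty\}$$
is null. By Fubini's theorem, we may work on the intersection $I$ of $\Theta$ with a line parallel to $e$.

Take finitely many disjoint intervals $J_\lambda=[s_\lambda-2jt_\lambda,\ s_\lambda+2jt_\lambda]\subset I$. We claim that
$$\sum_\lambda\Phi(s_\lambda,t_\lambda)\le C,\tag{A.1}$$
with $C$ independent of the intervals. Fix $x$, let $u$ be the restriction of $v(x,\cdot)$ to $I$, and put $a_\lambda=|u^{(j)}(s_\lambda)|$. Keep only the indices with $a_\lambda>0$ and $|u(s_\lambda)|\le t_\lambda^ja_\lambda$. It is enough to prove $\sum_\lambda a_\lambda\le CB(x)$, since integration against $W\bar p$ then gives the claim.

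The intervals on which $u^{(j)}$ oscillates by at least $a_\lambda/2$ contribute at most $2\int_I|u^{(j+1)}|\le CB$.

On any other interval, $|u^{(j)}|>a_\lambda/2$, and one of $u,\dots,u^{(j-1)}$ has a zero. To see this, suppose that $|u^{(i+1)}|\ge b$ on an interval where $u^{(i)}$ has no zero. Then $|u^{(i)}|\ge2t_\lambda b$ at all points at distance at least $2t_\lambda$ from both ends. If none of the functions had a zero, $j$ applications would give $|u(s_\lambda)|>(2t_\lambda)^ja_\lambda/2\ge t_\lambda^ja_\lambda$, a contradiction.

Assign each such interval to one $i<j$ for which $u^{(i)}$ vanishes in it, and choose one zero. For fixed $i$, order the chosen zeros as $z_1<z_2<\cdots$. By Rolle's theorem, $u^{(j)}$ vanishes in $[z_\lambda,z_{\lambda+j}]$. Except for the last $j$ indices, we obtain
$$a_\lambda\le2|u^{(j)}(z_\lambda)|\le2\int_{z_\lambda}^{z_{\lambda+j}}|u^{(j+1)}|.$$
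The total for this $i$ is at most $2j\int_I|u^{(j+1)}|+2j\sup_I|u^{(j)}|\le CB$. This proves inequality A.1.

For any $L>0$, each $s\in E\cap I$ is the center of an interval in $I$ of length $4jt$ with $\Phi(s,t)>Lt$. Let $E'\subset E\cap I$ be compact. The finite Vitali covering lemma gives disjoint intervals of this kind with total length at least $|E'|/3$. By inequality A.1, $|E'|\le12jC/L$. Letting $L\to\infty$ completes the proof. ∎

**Proof of Lemma 2.** We first show that, for almost every $\theta$ and every integer $q\ge0$,
$$\int B^q\,\mathbf 1\{|v|\le s\}\,\bar p\,dx\le Cs\qquad(s>0).\tag{A.2}$$
Points with $1/(2B)\le|v|\le s$ contribute at most $2s\int B^{q+1}\bar p\,dx$. Where $|v|<1/(2B)$, inequality 2.2 gives a coordinate $i$ with $|\partial_iv|\ge1/(2pB)$. If also $2^{m-1}\le B<2^m$, then
$$B^q\mathbf 1\{|v|\le s\}\le2p\,4^{1-m}B^{q+3}|\partial_iv|\,\mathbf 1\{|v|\le2^{m+1}ps\,|\partial_iv|\}.$$
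By Lemma 1 with $j=1$ and $W=B^{q+3}$, the integral of the right side is at most $C2^{-m}s$. Summing over $i$ and $m\ge1$ proves inequality A.2.

Now put $s_0=t\pi^{-1/r}$. By inequality A.2, the region $|v|\le s_0$ contributes at most $C\pi s_0^2$ to the integral in Lemma 2. For $i\ge0$, the shell $2^is_0<|v|\le2^{i+1}s_0$ contributes at most $C\pi s_0^2\,2^{i(2-r)}$. Since $r>2$, the sum is at most $C\pi s_0^2=Ct^2\pi^{1-2/r}$. ∎
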